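# HOW FAR FROM OPTIMAL ARE AVERAGERS? THE COMPLEXITY EXPONENT OF AVERAGE COST DYNAMIC PROGRAMMING WITH A SMOOTH BIAS FUNCTION

Claude

*Autonomous unpublished manuscript*

This paper studies how many states of a Markov decision model on $[0,1]^d$ must be inspected to find its optimal average cost to accuracy $\varepsilon$. The only structural assumption is that the optimality equation has an exact or approximate solution with $s\ge2$ bounded derivatives. Approximating such a function takes $\varepsilon^{-d/s}$ points. Value iteration with an averager takes $\varepsilon^{-d/2}$, and no method with fixed nodes does better. It is shown that adaptive algorithms are governed by a third exponent,
$$\theta=\frac{d(d+2)}{2(s+d)}.$$
Every deterministic algorithm that tolerates residuals of order $\varepsilon$ needs order $\varepsilon^{-\theta}$ states. An elimination algorithm attains this number up to logarithms and the metric entropy of the smoothness class. The optimal exponent is thus determined within a factor $1+O(d^{-1/2})$, uniformly in $s$, also for exact solutions and randomized algorithms. In particular, if $d\to\infty$ and $s/d\to t$, the best possible order of convergence tends to $2+2t$, whereas averagers have order $2$.

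*Keywords:* Markov decision processes, average cost criterion, approximate value iteration, averagers, information-based complexity, Kac–Rice formula

*Classification:* 90C40, 65Y20, 41A36

## 1. INTRODUCTION

The average cost control problem is usually solved through the optimality equation
$$\rho+h=Th,\tag{1}$$
where $T$ is the dynamic programming operator, $\rho$ is the optimal cost and $h$ is the *bias function*. On a continuous state space $T$ can be evaluated at only finitely many states. Approximate value iteration fills in the others with an approximation operator $L$ and iterates $LT$.

Vega-Amaya and López-Borbón [14] analyse this algorithm when $L$ is an *averager* in the sense of Gordon [7]. Such an operator is a transition probability, so $LT$ belongs to a perturbed Markov model. They point out that the more common projection methods lack this property and may diverge. Positivity has a price, however. Positive linear operators typically saturate at second order [4]: with $N$ nodes in dimension $d$ the error is of order $N^{-2/d}$, although a function with $s$ derivatives can be approximated within $N^{-s/d}$. This raises three problems.

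**P₁** Is second order a limitation of averagers, or of every method that uses the same nodes?

**P₂** Can a higher order be reached by choosing the nodes adaptively?

**P₃** If so, what is the best order?

We study these problems with no ergodicity condition and no regularity of the cost or transition law in the state variable. Averagers already achieve second order in this generality, and with fixed nodes nothing is better (Proposition 3.1). The main results, Theorems 4.1 and 4.2, answer **P₂** affirmatively for $s>2+\sqrt{2d+4}$. They also show that the answer to **P₃** is
$$2+\frac{2(s-2)}{d+2},$$
within a factor $1+O(d^{-1/2})$. In high dimension, then, each additional order of convergence costs $d/2$ derivatives, and the exponent of averagers is asymptotically optimal among all algorithms exactly when $s=o(d)$. For fixed $(s,d)$ a gap remains; see Remark 4.4.

We comment next on earlier work. Chow and Tsitsiklis [2] study the complexity of discounted problems with Lipschitz data, and Saldi, Yüksel and Linder [13] analyse finite approximations under the average cost criterion. Maran et al. [11] obtain the sample complexity $\tilde O(\varepsilon^{-2-d/s})$ for finite horizon problems whose Bellman operator preserves smoothness. These works impose regularity on the model. In [11] the approximation exponent $d/s$ is the right one, in contrast with what is found here.

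Assumptions on the solution alone have mostly been studied for linear architectures. Weisz, Amortila and Szepesvári [16] prove lower bounds exponential in the number of features, while [15] gives polynomial bounds for a fixed number of actions. Zanette [17] works with exact feedback, as we do, and separates adaptive from non-adaptive queries; Proposition 3.1(b) is a version of his argument. Our lower bound uses nearly orthogonal hypotheses, as in [5, 9], built from the graphs of polynomials, as in [12]. Its new ingredient is a transition law that turns overlap $p$ between hypotheses into hidden regions of radius $p$ in all $d$ directions.

Our algorithm uses the convexity of the set of subsolutions of (1), which underlies approximate linear programming [3], together with the halving principle [10] and a form of outlier removal [6]. Its new ingredient is the choice of states, which are critical points of random polynomials.

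The paper is organized as follows. Section 2 defines the problem and Section 3 treats fixed nodes. Section 4 states the main results. Section 5 describes the algorithm and Section 6 the hard models. The proofs are collected in Section 7.

## 2. THE AVERAGE COST CRITERION AND ITS COMPLEXITY

Throughout, $d\ge2$, $s\ge2$ and $\mathbf X=[0,1]^d$. The letters $c$ and $K$ denote positive constants that depend only on $(s,d)$ and may change from line to line.

Put $k=\lceil s\rceil-1$. Let $\|f\|_s$ be the maximum of the supremum norms of the derivatives of $f$ of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. Set $\mathcal H=\{f:\|f\|_s\le1\}$.

A *model* consists of a Borel action space, admissible action sets $A(x)$, a measurable cost with $|C|\le1$, and a transition law $Q$. Its dynamic programming operator is
$$Tu(x)=\inf_{a\in A(x)}\Big[C(x,a)+\int u(y)\,Q(dy|x,a)\Big].$$
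We assume that for continuous $u$ a measurable selector attains the infimum, as happens under either Assumption 2.2 or Assumption 2.3 of [14]. Let $J^*(x)$ be the optimal average cost from $x$.

**Definition 2.1.** For $\eta\ge0$, $\mathcal M(\eta)$ is the class of models for which there are $h\in\mathcal H$ and $\rho\in\mathbb R$ with
$$\|Th-h-\rho\|_\infty\le\eta.\tag{2}$$

The usual telescoping argument shows that (2) implies $\|J^*-\rho\|_\infty\le\eta$. The class $\mathcal M(0)$ consists of the models with a bias function in $\mathcal H$. A positive $\eta$ allows for costs known to finite precision, or for a bias function that is only close to $\mathcal H$.

An algorithm *inspects* a state $z$ by receiving $A(z)$, $C(z,\cdot)$ and $Q(\cdot|z,\cdot)$. It may choose each state using all previous answers, and computation is free.

**Definition 2.2.** $N(\varepsilon,\eta)$ is the least $N$ such that some deterministic algorithm, on every model in $\mathcal M(\eta)$, inspects at most $N$ states and returns $\hat\rho$ with $\|J^*-\hat\rho\|_\infty\le\varepsilon$. The number $N^{\rm ran}(\varepsilon,\eta)$ is defined likewise for randomized algorithms that succeed with probability at least $2/3$.

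**Remark 2.3.** Write $R_z(u)=Tu(z)-u(z)$. As an infimum of affine functionals, $R_z$ is *concave*. Since $T$ is monotone and commutes with adding constants, $|R_z(v)-R_z(u)|\le2\|v-u\|_\infty$ and
$$R_z(v)-R_z(u)\le\max_{\mathbf X}(v-u)-(v-u)(z).\tag{3}$$

## 3. AVERAGERS AND FIXED NODES

The following elementary result settles **P₁**.

**Proposition 3.1.**

(a) Let $L$ be multilinear interpolation on a uniform grid with $N$ nodes. For every model in $\mathcal M(\eta)$ and every $t\in\mathbb N$,
$$\|t^{-1}(LT)^t0-J^*\|_\infty\le2\eta+KN^{-2/d}+2/t.$$

(b) Every deterministic algorithm that inspects $N$ states fixed in advance has error at least $cN^{-2/d}$ on some model in $\mathcal M(0)$.

**Remark 3.2.** Part (a) does not use concavity, so it holds for zero-sum games too. For games, even adaptivity does not help.

To see this, take $h_j=c|x-x_j|^2\in\mathcal H$, with order $e^{-d/2}$ points $x_j$ such that the sets $O_j=\{h_j<e\}$ are disjoint. Consider the game operators
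$$T_iu(z)=\min\Big\{u(z)-e\mathbb I_{O_i}(z),\ \min_{j:\,z\notin O_j}\big[h_j(z)-e+\max_{\mathbf X}(u-h_j)\big]\Big\},$$
where $i=0$ is also allowed, with $O_0=\emptyset$. Then $T_00=0$, while $T_ih_i=h_i-e$ for $i\neq0$. Moreover $T_i$ agrees with $T_0$ outside $O_i$, so order $e^{-d/2}$ inspections are needed to distinguish the values $0$ and $-e$. Any improvement on averagers must therefore exploit the concavity of $T$.

## 4. BOUNDS FOR ADAPTIVE ALGORITHMS

Recall that $\theta=d(d+2)/(2(s+d))$.

**Theorem 4.1.** For all sufficiently small $\varepsilon$:

(a) $N^{\rm ran}(\varepsilon,0)\ge c\,\varepsilon^{-d(d+1)/(2(s+d))}$;

(b) $N(\varepsilon,\eta)\ge c\,(\eta/\varepsilon)^d\,\varepsilon^{-\theta}$ whenever $0<\eta\le\varepsilon$.

Both bounds hold even if the action set is finite and the transition law is known in advance.

**Theorem 4.2.** For all sufficiently small $\eta$, with $\ell=\log(1/\eta)$,
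$$N(\ell^K\eta,\eta)\le\ell^K\,\eta^{-\theta-d/s}.$$

Define the *complexity exponent* $\theta^*$ as the infimum of the numbers $t$ such that, for some $K$, $N(\ell^K\eta,\eta)\le\eta^{-t}$ for all small $\eta$. The best order of convergence, measured in the mesh width $N^{-1/d}$, is then $d/\theta^*$.

**Corollary 4.3.** For all $d\ge2$ and $s\ge2$,
$$\theta\le\theta^*\le\min\{d/2,\ \theta+d/s\}\le(1+3/\sqrt d)\,\theta.\tag{4}$$
Consequently:

(a) if $s>2+\sqrt{2d+4}$, then $\theta^*<d/2$;

(b) if $d\to\infty$ and $s/d\to t\in[0,\infty)$, then $d/\theta^*\to2+2t$.

The same conclusions hold for the exponents of $N(\varepsilon,0)$ and $N^{\rm ran}(\varepsilon,0)$, with the lower bound in (4) multiplied by $(d+1)/(d+2)$.

For instance, when $s=d=20$, approximation has exponent $1$, averagers have exponent $10$, and $5.5\le\theta^*\le6.5$.

**Remark 4.4.** We do not close the gap $d/s$ in (4), which is the exponent of the metric entropy of $\mathcal H$. Theorem 4.2 counts inspected states, and its algorithm is not computationally efficient. It estimates the optimal cost and does not construct a policy. The hard models have many actions and move slowly, so Theorem 4.1 makes no claim when the number of actions or an ergodicity coefficient is fixed independently of $\varepsilon$.

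## 5. AN ELIMINATION ALGORITHM

Suppose that $u$ and $v$ are candidates for the bias function and that $v$ predicts the larger average cost. By (3), inspecting a maximizer of $v-u$ refutes one of them. By concavity, $v$ may also be a convex combination of candidates. Varying this combination moves the maximizer, so a single state can test many candidates $u$ at once. The next proposition quantifies this, and it is the core of the upper bound.

Increasing $\eta$ by a bounded factor, we assume that $\eta=w^{s+d}$ with $1/w\in\mathbb N$. Put $n=w^{-d}$, so that $n^{1+d/2}=\eta^{-\theta}$.

**Proposition 5.1.** Let $s\ge4$. There is a constant $K_0$ such that the following holds for all small $\eta$, with
$$B=\ell^{K_0},\qquad\beta=B^{-1}n^{-1-d/2}.$$
For any disjoint nonempty finite sets $U,V\subset\mathcal H$ there is a state $z=z(U,V)$ with this property. Whenever $U'\subset U$ and $V'\subset V$ satisfy $|U'|\ge(1-\beta)|U|$ and $|V'|\ge(1-\beta)|V|$, there are $u\in U'$ and a convex combination $v$ of members of $U'\cup V'$, with total weight at least $1/B$ on $V'$, such that
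$$\max_{\mathbf X}(v-u)-(v-u)(z)\le B\eta.$$

By the Kolmogorov–Tikhomirov theorem [8], $\mathcal H$ contains an $\eta$-net $\mathcal N$ for the supremum norm with $\log|\mathcal N|\le K\eta^{-d/s}$.

**The algorithm.** Inspect any state $z_0$ and give each $f\in\mathcal N$ the label $\rho_f=R_{z_0}(f)$. Call $f$ a *survivor* if $|R_z(f)-\rho_f|\le6\eta$ at every state inspected so far. Repeat the following phase.

1. Let $\rho_-$ and $\rho_-+\Delta$ be the smallest and largest labels of survivors. If $\Delta\le52B^2\eta$, return $\rho_-$.
2. Let $U$ be the survivors with label at most $\rho_-+\Delta/(4B)$, and $V$ those with label at least $\rho_-+\Delta/2$.
3. Until $U$ or $V$ is empty, inspect $z(U,V)$ and delete from $U$ and $V$ the functions that cease to be survivors.

## 6. A FAMILY OF HARD MODELS

Let $q$ be a large power of $2$, put $p=2d/q$, and take $r$ with
$$p\le r\le\sqrt p\le1/16.\tag{5}$$
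Choose $q^2$ non-overlapping cubes in $\mathbf X$ of side $1/\lceil q^{2/d}\rceil$, indexed by $GF(q)^2$. Give each cube coordinates $y\in[-2,2]^d$.

Let $\Xi$ be a $2r$-separated subset of $\{|y|\le1/8\}$ with $cr^{-d}\le|\Xi|\le q^d$. Assign to the points $\xi\in\Xi$ distinct polynomials $P_\xi$ over $GF(q)$, of degree at most $d$ and with zero constant term.

A *curve with offset* $\xi$ is the set of $q$ cubes forming the graph of $P_\xi+i$, for some $i\in GF(q)$. There are $q|\Xi|$ curves. Two of them share at most $d$ cubes, and share none if their offsets agree. The *holes* of a curve are the balls $\{|y-\xi|<r\}$ in its cubes. The $q^2|\Xi|$ holes are pairwise disjoint.

Fix a smooth function $\varphi$ with $\varphi(y)=1-|y|^2$ for $|y|\le1/2$, with $0\le\varphi\le3/4$ for $|y|\ge1/2$, and with $\varphi=0$ for $|y|\ge1$.

**Actions.** An action is a pair $a=(\Gamma,S)$, where $\Gamma$ is a curve, with offset $\xi$ say, and $S\subset\Gamma$ has at least $q/2$ cubes. Define
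$$g_a=\begin{cases}\varphi(y-\xi)&\text{on the cubes of }S,\\(1-p)\varphi(y-\xi)&\text{on the cubes of }\Gamma\setminus S,\\0&\text{elsewhere.}\end{cases}$$
Then $\|g_a\|_s\le Kq^{2s/d}$. Let $O_a$ be the union of the holes of $\Gamma$ that lie in $S$, and let $\pi_a$ be the uniform distribution on their centres. Thus
$$\pi_a(g_a)=1,\qquad\pi_a(g_b)\le p\quad\text{if $b$ has a different curve.}\tag{6}$$

For $z\notin O_a$ define a probability measure $P_{z,a}$ as follows. If $z$ lies in a cube of $S$ and $t:=|y-\xi|<1/4$, put
$$P_{z,a}=(1-t)\delta_\xi+t\pi_a,$$
where $\delta_\xi$ is the unit mass at the point $\xi$ of that cube. Otherwise put $P_{z,a}=\pi_a$.

**Lemma 6.1.** Let $z\notin O_a$ and $m_b=P_{z,a}(g_b)-g_b(z)$. Then $m_a\ge r^2$, and $m_b\le(1+p/r)m_a$ for every action $b$. If $a$ and $b$ have different curves, then $m_b\le m_a$.

**Transitions and costs.** Under action $a$, a state $z\notin O_a$ moves according to $P_{z,a}$ with probability $r^2/m_a$ and otherwise stays put. A state in $O_a$ stays put.

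The model $M_0$ has zero cost. For each action $b$, the model $M_b$ has the same transitions, cost $-3\varepsilon$ when action $b$ is used in $O_b$, and zero cost otherwise.

## 7. APPENDIX

**Proof of Proposition 3.1.** (a) We have $\|h-Lh\|_\infty\le KN^{-2/d}$. Since $L$ and $T$ are non-expansive and commute with adding constants, (2) gives
$$\|LT(Lh)-Lh-\rho\|_\infty\le\eta+KN^{-2/d}.$$
Iterating, $\|(LT)^t0-t\rho\|_\infty\le2+t(\eta+KN^{-2/d})$. Now use $\|J^*-\rho\|_\infty\le\eta$.

(b) Some $x_0\in\mathbf X$ is at distance at least $cN^{-1/d}$ from all nodes. Take $g=c|x-x_0|^2\in\mathcal H$, and let $e\ge cN^{-2/d}$ be its minimum over the nodes. Consider two models with one action. In both, a node $z$ has cost $0$, moves to $x_0$ with probability $e/g(z)$, and otherwise stays put. All other states are absorbing, with cost $-e$ in the first model and $e$ in the second. Equation (1) is solved by $(-e,g)$ and $(e,-g)$ respectively, and the models agree at the nodes. □

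**Proof of Lemma 6.1.** Suppose first that $P_{z,a}=\pi_a$, so that $m_a=1-g_a(z)$.

- If $z$ lies in a cube of $S$, then $m_a\ge1/16\ge r$. For $b$ with the same curve, $m_b\le m_a+p\le(1+p/r)m_a$.
- If it does not, then $m_a\ge p\ge r^2$. For $b$ with the same curve, $g_b(z)\ge g_a(z)$, so $m_b\le m_a$.

In both cases, (6) gives $m_b\le p\le m_a$ for $b$ with a different curve.

In the remaining case $z$ lies in a cube of $S$, $r\le t<1/4$, and $m_a=t^2\ge r^2$. If the curve of $b$ misses this cube, then $m_b\le tp\le t^2$. Otherwise $g_b=\vartheta\varphi(y-\xi')$ on the cube, with $\vartheta\in\{1-p,1\}$.

If the curves of $a$ and $b$ agree, then
$$m_b\le(1-t)\vartheta+t-\vartheta(1-t^2)\le tp+t^2\le(1+p/r)t^2.$$
If they differ, note that $|\xi-\xi'|\le1/4$ and $|y-\xi'|\le1/2$. Hence
$$\varphi(\xi-\xi')\ge\tfrac{15}{16},\qquad\varphi(\xi-\xi')-\varphi(y-\xi')\le t^2+\tfrac t2\le\tfrac{3t}4.$$
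By (6), $m_b\le\vartheta(3t/4-15t/16)+tp\le0$. □

**Proof of Theorem 4.1.** Take the largest $q$ with $3\varepsilon p^{-2}\cdot Kq^{2s/d}\le1$, where $K$ is the constant in the bound on $\|g_a\|_s$. Then $q$ has order $\varepsilon^{-d/(2(s+d))}$, and $h_b=-3\varepsilon r^{-2}g_b$ belongs to $\mathcal H$.

In $M_b$ consider the quantity
$$C(z,a)+\int h_b\,dQ(\cdot|z,a)-h_b(z).$$
For $a=b$ it equals $-3\varepsilon$ at every state. By Lemma 6.1, it is at least $-3\varepsilon(1+p/r)$ for every $a$, and at least $-3\varepsilon$ if $a$ has a different curve. Therefore $M_b\in\mathcal M(3\varepsilon p/r)$.

Always using $b$ has average cost $-3\varepsilon$, and no cost is smaller, so $J^*=-3\varepsilon$ in $M_b$. On the other hand, $M_0\in\mathcal M(0)$ has $J^*=0$. No output is $\varepsilon$-accurate for both models, and they agree outside $O_b$.

(a) Take $r=p$ and keep only the actions with $S=\Gamma$. Distinct actions now have distinct curves, so $M_b\in\mathcal M(0)$. The $q|\Xi|$ sets $O_b$ are disjoint. Hence, for some $b$, an algorithm making $N$ inspections of $M_0$ visits $O_b$ with probability at most $N/(q|\Xi|)$. Unless it does so, it behaves identically on $M_0$ and $M_b$. Success probability $2/3$ on both requires $N\ge q|\Xi|/3\ge cq^{d+1}$.

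(b) Take $r=3\varepsilon p/\eta\ge p$. If $r>\sqrt p$, then $(\eta/\varepsilon)^dq^{d+2}\le Kq^{d+1}$ and the claim follows from (a).

Otherwise (5) holds and every $M_b$ lies in $\mathcal M(\eta)$. Run a deterministic algorithm on $M_0$. If $N<q^2|\Xi|/2$, some curve $\Gamma$ has fewer than $q/2$ of its holes visited. Let $S$ consist of the cubes of its unvisited holes, and let $b=(\Gamma,S)$. The algorithm gives the same output on $M_0$ and $M_b$, so it fails on one of them. Thus
$$N\ge q^2|\Xi|/2\ge c(\eta/\varepsilon)^dq^{d+2}.\qquad\square$$

The proof of Proposition 5.1 uses the Kac–Rice formula in the following form; see [1, Chapter 6].

**Lemma 7.1.** Let $F\subset\mathbb R^j$ be open. Let $G=G_0+\sum_i\gamma_iG_i$ be a finite sum, where the $G_i$ are $C^2$ functions on $F$ and $\gamma$ is a standard Gaussian vector. Suppose that $\nabla G(x)$ has a nonsingular covariance matrix, and hence a density $\phi_x$, for every $x$. Then almost surely all critical points of $G$ are nondegenerate, and for Borel $\Psi\ge0$,
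$$\mathbb E\sum_{x:\nabla G(x)=0}\Psi(x,\gamma)=\int_F\phi_x(0)\,\mathbb E\big[\Psi(x,\gamma)|\det\nabla^2G(x)|\ \big|\ \nabla G(x)=0\big]\,dx.$$

In this finite-dimensional case, $\{(x,\gamma):\nabla G(x)=0\}$ is a $C^1$ manifold of the same dimension as $\gamma$. The lemma follows from Sard's theorem and the area formula for its projection onto $\gamma$, together with the coarea formula for its projection onto $x$.

**Proof of Proposition 5.1.** We write $a\lesssim b$ for $a\le\ell^Kb$, where $K$ depends only on $(s,d)$ and not on $K_0$. Put
$$\sigma=n^{-1/2},\qquad\kappa=w^s,\qquad\text{so that }\eta=\kappa\sigma^2.$$

*Step 1. Removing outliers.* Divide $\mathbf X$ into cubes of side comparable to $\eta^{1/s}$. Let $\Pi f$ list the derivatives of $f$ of order at most $k$ at one corner of each cube. Taylor's formula gives
$$\|f\|_\infty\le K|\Pi f|+K\eta\|f\|_s.\tag{7}$$
Put $y_f=(1,\Pi f)\in\mathbb R^D$. Then $D\le K\eta^{-d/s}=Kn^{1+d/s}$, and $|y_f|^2\le D$ for $f\in\mathcal H$.

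Let $\nu_0$ be the equal mixture of the uniform distributions on $U$ and $V$. For $W\subset U\cup V$ define
$$S_W=\eta^2\mathrm{Id}+\sum_{f\in W}\nu_0(f)y_fy_f^{\top}.$$
Put $D_1=4D\log(1+D/\eta^2)$, and choose $W$ to maximize $D_1\nu_0(W)-\log\det S_W$.

Comparison with $U\cup V$ gives $\nu_0(W)\ge3/4$. For $f\in W$, comparison with $W\setminus\{f\}$ gives
$$-\log\big(1-\nu_0(f)y_f^\top S_W^{-1}y_f\big)\le D_1\nu_0(f),$$
and hence $y_f^\top S_W^{-1}y_f\le D_1$.

Let $\nu=\nu_0(\cdot|W)$. Angle brackets will denote averages over $f\sim\nu$, and $\bar f=\langle f\rangle$. We have $\nu(U),\nu(V)\ge1/4$. With $\eta_1=\eta/\sqrt{\nu_0(W)}\le2\eta$,
$$S:=\eta_1^2\mathrm{Id}+\langle y_fy_f^\top\rangle\quad\text{satisfies}\quad y_f^\top S^{-1}y_f\le D_1\quad(f\in W).\tag{8}$$

*Step 2. Local norms.* Now divide $\mathbf X$ into $n$ cubes of side $w$, called *cells*. On a cell, derivatives are taken in the coordinates that rescale it to $[0,1]^d$.

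Let $\mathcal P$ be the space of polynomials of degree at most $k$. Let $m$ be its dimension and $\mathcal P_1$ the unit ball of a fixed norm on it. If $q_If\in\mathcal P$ is the Taylor polynomial of $f$ at a corner of the cell $I$, then
$$\|f-q_If\|_{C^2(I)}\le K\kappa\|f\|_s.\tag{9}$$

Let $\Lambda$ be the power of $2$ in $[32mn,64mn)$. For $\lambda\in\{1,2,4,\dots,\Lambda\}$, let $\Omega_\lambda$ be the set of functions $\omega:W\to\mathbb R$ with
$$\langle\omega\rangle=0,\qquad\langle|\omega|\rangle\le1,\qquad\langle\omega^2\rangle\le\lambda,\qquad\max|\omega|\le\sqrt{\lambda\Lambda}.$$
Let $\|\cdot\|_{I,\lambda}$ be the norm on $\mathcal P$ whose unit ball is
$$\{q_I\langle\omega f\rangle:\omega\in\Omega_\lambda\}+\kappa\mathcal P_1.$$
For each of these norms fix an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one.

We claim that
$$\nu\{u:\|q_I(u-\bar f)\|_{I,\lambda}>2m\}\le2m/\lambda.\tag{10}$$
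Let $\psi$ be a coordinate functional or its negative, and put $W_\psi=\{u:\psi(q_I(u-\bar f))>2\}$. If $\nu(W_\psi)\ge1/\lambda$, then $\omega=\frac12(\mathbb I_{W_\psi}/\nu(W_\psi)-1)$ lies in $\Omega_\lambda$ and satisfies $\psi(q_I\langle\omega f\rangle)>1$, which is impossible. The $2m$ sets $W_\psi$ cover the set in (10), so the claim follows.

Let $\lambda_I(u)$ be the least $\lambda$ with $\|q_I(u-\bar f)\|_{I,\lambda}\le2m$, or $\infty$ if there is none. By (10), some $\lambda_I(u)$ is infinite with $\nu$-probability at most $1/16$, and
$$\langle\lambda_I\mathbb I_{\{\lambda_I<\infty\}}\rangle\le1+4m\log_2\Lambda.$$
Markov's inequality now gives a set $U_0\subset U\cap W$ with $\nu(U_0)\ge1/8$ such that
$$\sum_I\lambda_I(u)\lesssim n\qquad(u\in U_0).\tag{11}$$

*Step 3. A reference measure.* For each pair $(I,\lambda)$, take the combination of its Auerbach basis with independent standard Gaussian coefficients. For each relatively open face $F$ of $I$ of positive dimension, including the interior, let $\mu_{I,\lambda,F}$ be the expected counting measure of the critical points of this random polynomial restricted to $F$.

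Lemma 7.1 applies because $\mathcal P$ contains the linear functions. By Bézout's theorem there are at most $k^d$ nondegenerate critical points. Let $\mu$ be the sum of all the measures $\mu_{I,\lambda,F}$ and of unit masses at all vertices of cells. Then
$$\mu(\mathbf X)\lesssim n.\tag{12}$$

*Step 4. Random weights.* Fix $u\in U_0$. Write $\|\cdot\|_I$ for the norm with $\lambda=\lambda_I(u)$, and $p_{I,1},\dots,p_{I,m}$ for its Auerbach basis. By the definition of the norm and (9), there are $\omega_{I,i}\in\Omega_{\lambda_I(u)}$ with
$$\|p_{I,i}-\langle\omega_{I,i}f\rangle\|_{C^2(I)}\le K\kappa.\tag{13}$$
Put $\tau=\sigma(\sum_{I,i}\omega_{I,i}^2)^{1/2}$, a function on $W$. By (11), $\langle\t\tau^2\rangle\lesssim1$ and $\max\tau\lesssim\sqrt n$.

Call $\omega:W\to\mathbb R$ *admissible* if $1\le\omega\le1+2\ell\tau$, and write $g_\omega=\langle\omega(f-u)\rangle$. For admissible $\omega$ we have $\langle\omega\rangle\lesssim1$, $\max\omega\lesssim\sqrt n$ and $\omega-\langle\omega\rangle\in\ell^K\Omega_1$. Since $\Omega_1\subset\Omega_\lambda$ and
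$$g_\omega=\langle(\omega-\langle\omega\rangle)f\rangle+\langle\omega\rangle(\bar f-u),$$
it follows that
$$\|g_\omega\|_s\lesssim1,\qquad\|q_Ig_\omega\|_I\lesssim1\quad\text{for every cell }I.\tag{14}$$

Define the compact set
$$Z(u)=\{z\in\mathbf X:\ g_\omega(z)\ge\max g_\omega-\ell^2\eta\ \text{ for some admissible }\omega\}.$$
Our aim in this step and the next is to prove
$$\mu(Z(u))\gtrsim\sigma^d.\tag{15}$$

Take independent standard Gaussian variables $\xi_{I,i}$, $\gamma_j$, $\gamma_j'$. Define, in the original coordinates of $\mathbf X$,
$$\chi=\sigma\sum_{I,i}\xi_{I,i}\omega_{I,i},\qquad\zeta(x)=\eta\sum_{j=1}^d\Big(\gamma_j\cos\frac{x_j}{\sigma w}+\gamma_j'\sin\frac{x_j}{\sigma w}\Big),$$
$$G=\langle(1+\ell\tau+\chi)(f-u)\rangle+\zeta.$$
The variable $\chi(f)$ is Gaussian with variance $\tau(f)^2$. Let $\tilde\chi(f)$ be its truncation to $[-\ell\tau(f),\ell\tau(f)]$. Then
$$\mathbb E\langle|\chi-\tilde\chi|\rangle\le\langle\tau\rangle e^{-\ell^2/2}=o(\eta).$$
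Hence, for small $\eta$, the event
$$\mathcal E=\{\langle|\chi-\tilde\chi|\rangle\le\eta,\ \ |\gamma_j|,|\gamma_j'|\le\ell\text{ for all }j\}$$
has probability at least $1/2$.

The weight $\omega=1+\ell\tau+\tilde\chi$ is admissible, and on $\mathcal E$ we have $\|G-g_\omega\|_\infty\le(2+2d\ell)\eta$. So on $\mathcal E$ every maximizer of $G$ lies in $Z(u)$. Moreover, (9), (14) and $\eta/\sigma^2=\kappa$ give
$$\|G-q_Ig_\omega\|_{C^2(I)}\lesssim\kappa\qquad\text{on }\mathcal E.\tag{16}$$

*Step 5. The law of the maximizer.* Fix a face $F$ of a cell $I$, of dimension $j\ge1$. Gradients and Hessians are now taken along $F$. Let $Y$ be the Gaussian polynomial of Step 3 for $(I,\lambda_I(u))$. Let $\Sigma_Y(x)$ and $\Sigma_G(x)$ be the covariance matrices of $\nabla Y(x)$ and $\nabla G(x)$. Put
$$\Theta(x)=\max\{|\det\nabla^2P(x)|:\ P\in\mathcal P,\ \|P\|_I\le1,\ \nabla P(x)=0\}.$$
We need three estimates.

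First, conditionally on $\nabla Y(x)=0$, the coefficient vector of $Y$ is standard Gaussian on a subspace of $\mathbb R^m$. On this subspace $\det\nabla^2Y(x)$ is a homogeneous polynomial of degree $j$. All norms on such polynomials are equivalent, with constants depending only on $m$ and $j$. Also, $\|P\|_I\le1$ bounds the Auerbach coordinates of $P$ by one. The conditional mean of $|\det\nabla^2Y(x)|$ is therefore at least $c\,\Theta(x)$, and Lemma 7.1 gives
$$\mu(dx)\ge c\,\Theta(x)\det\Sigma_Y(x)^{-1/2}\,dx\qquad\text{on }F.\tag{17}$$

Second, let $b$ be a unit vector tangent to $F$. Using $\langle\chi\rangle=0$, $\eta/\sigma=\sigma\kappa$ and then (13), we obtain
$$\operatorname{Var}\partial_bG(x)\ge\sigma^2\Big[\sum_i\big(\partial_b\langle\omega_{I,i}f\rangle(x)\big)^2+\kappa^2\Big]\ge c\sigma^2\sum_i(\partial_bp_{I,i}(x))^2.$$
That is,
$$\Sigma_G(x)\succeq c\sigma^2\Sigma_Y(x).\tag{18}$$

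Third, suppose that $\mathcal E$ holds and $\nabla G(x)=0$. Add to $q_Ig_\omega$ the second order Taylor polynomial of $G-q_Ig_\omega$ at $x$. The sum $P\in\mathcal P$ has the same gradient and Hessian at $x$ as $G$. The unit ball of $\|\cdot\|_I$ contains $\kappa\mathcal P_1$, so (14) and (16) give $\|P\|_I\lesssim1$. Therefore
$$|\det\nabla^2G(x)|\lesssim\Theta(x).\tag{19}$$

Apply Lemma 7.1 to $G$ with $\Psi=\mathbb I_{\mathcal E}\,\mathbb I_{Z(u)}(x)$. The Gaussian density satisfies $\phi_x(0)\le\det\Sigma_G(x)^{-1/2}$. By (17)–(19),
$$\mathbb P\big(\mathcal E\text{ holds and }G|_F\text{ has a critical point in }Z(u)\big)\lesssim\sigma^{-j}\mu(F\cap Z(u)).$$
The same bound is trivial when $F$ is a vertex. Every maximizer of $G$ is a vertex or a critical point on some face. Summing over the faces gives $1/2\le\mathbb P(\mathcal E)\lesssim\sigma^{-d}\mu(Z(u))$, which is (15).

*Step 6. Choice of the state.* The measure $\mu$ does not depend on $u$. By (12), (15) and Fubini's theorem, there is a state $z$ with
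$$\nu\{u\in U_0:z\in Z(u)\}\gtrsim\sigma^d/n=n^{-1-d/2}.\tag{20}$$
We take this state as $z(U,V)$.

Let $U',V'$ be as in the statement, and put $W_0=W\setminus(U'\cup V')$, so that $\nu(W_0)\le2\beta$. If $K_0$ is large, (20) provides $u\in U_0\cap U'$ with $z\in Z(u)$. Let $\omega$ be an admissible weight witnessing this.

It remains to move the weight off the deleted set $W_0$. Since $d\ge2$ and $s\ge4$,
$$D_1\max\omega\lesssim n^{3/2+d/s}\le n^{1+d/2}.$$
For large $K_0$ we thus have $D_1\nu(W_0)\max\omega\le1/4$. Put
$$\bar y=\langle\mathbb I_{W_0}\omega y_f\rangle,\qquad S'=S-\langle\mathbb I_{W_0}y_fy_f^\top\rangle.$$
From (8) and the Cauchy–Schwarz inequality,
$$S'\succeq S/2,\qquad|S'^{-1/2}\bar y|\le1,\qquad|y_f^\top S'^{-1}\bar y|\le2D_1\nu(W_0)\max\omega\le\tfrac12\quad(f\in W).$$

Define $\omega'=0$ on $W_0$, and $\omega'(f)=\omega(f)+y_f^\top S'^{-1}\bar y$ on $W\setminus W_0$. Then $\omega'\ge1/2$ on $W\setminus W_0$ and $\langle|\omega'-\omega|\rangle\le1$. Furthermore,
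$$\langle(\omega'-\omega)y_f\rangle=(S'-\eta_1^2\mathrm{Id})S'^{-1}\bar y-\bar y=-\eta_1^2S'^{-1}\bar y.$$
This vector has length at most $\eta_1$, because $S'\succeq\eta_1^2\mathrm{Id}$. By (7), $\|g_{\omega'}-g_\omega\|_\infty\le K\eta$.

Finally let $v=\langle\omega'f\rangle/\langle\omega'\rangle$, and note that $1/4\le\langle\omega'\rangle\lesssim1$. This is a convex combination of members of $U'\cup V'$. Its weight on $V'$ is at least
$$\frac{1/4-2\beta}{2\langle\omega'\rangle}\gtrsim1.$$
The function $v-u=g_{\omega'}/\langle\omega'\rangle$ is within $K\ell^2\eta$ of its maximum at $z$. Taking $K_0$ large completes the proof. □

**Proof of Theorem 4.2.** A direct computation shows that
$$\theta+d/s<d/2\iff s^2-4s-2d>0.\tag{21}$$
For $s\le4$ the theorem therefore follows from Proposition 3.1(a). Let $s>4$ and run the algorithm of Section 5.

*Accuracy.* Choose $f^*\in\mathcal N$ within $\eta$ of $h$. By (2) and Remark 2.3, $|R_z(f^*)-\rho|\le3\eta$ at every state. Hence $f^*$ always survives, and the output is within $52B^2\eta+4\eta$ of $J^*$.

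*Progress.* We claim that each inspection in step 3 deletes more than a fraction $\beta$ of $U$ or of $V$. Suppose not, and apply Proposition 5.1 to the remaining sets $U'$ and $V'$. For the resulting $u$ and $v$, the definition of survivors and the concavity of $R_z$ give
$$R_z(v)\ge\rho_-+\frac{\Delta}{2B}-6\eta,\qquad R_z(u)\le\rho_-+\frac{\Delta}{4B}+6\eta.$$
By (3), $\Delta/(4B)\le12\eta+B\eta$. This contradicts $\Delta>52B^2\eta$.

*Counting.* A phase therefore uses at most $2(1+\log|\mathcal N|)/\beta$ inspections. It multiplies $\Delta$ by at most $1-1/(4B)$. Initially $\Delta\le4$, so there are at most $KB\ell$ phases. The total number of inspections is at most
$$KB^2\ell\,n^{1+d/2}\eta^{-d/s}\le\ell^K\eta^{-\theta-d/s}.\qquad\square$$

**Proof of Corollary 4.3.** The first inequality in (4) is Theorem 4.1(b) with $\varepsilon=\ell^K\eta$. The second follows from Proposition 3.1(a) and Theorem 4.2. For the third,
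$$\frac{\min\{d/2,\ \theta+d/s\}}{\theta}\le1+\min\Big\{\frac sd,\ \frac2d+\frac2s\Big\}\le1+\frac2d+\sqrt{\frac2d}\le1+\frac3{\sqrt d}.$$
Part (a) follows from (21), and part (b) from $d/\theta=2(s+d)/(d+2)$. The last assertion follows from Theorem 4.1(a) and $N^{\rm ran}(\varepsilon,0)\le N(\varepsilon,0)\le N(\varepsilon,\eta)$. □

## REFERENCES

[1] J.-M. Azaïs and M. Wschebor: Level Sets and Extrema of Random Processes and Fields. Wiley, Hoboken 2009.

[2] C.-S. Chow and J. N. Tsitsiklis: The complexity of dynamic programming. J. Complexity *5* (1989), 466–488.

[3] D. P. de Farias and B. Van Roy: The linear programming approach to approximate dynamic programming. Oper. Res. *51* (2003), 850–865.

[4] R. A. DeVore: The Approximation of Continuous Functions by Positive Linear Operators. Lecture Notes in Mathematics *293*. Springer, Berlin 1972.

[5] S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang: Is a good representation sufficient for sample efficient reinforcement learning? In: Proc. ICLR 2020.

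[6] J. Dunagan and S. Vempala: Optimal outlier removal in high-dimensional spaces. J. Comput. System Sci. *68* (2004), 335–373.

[7] G. J. Gordon: Stable function approximation in dynamic programming. In: Proc. ICML 1995, pp. 261–268.

[8] A. N. Kolmogorov and V. M. Tikhomirov: ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat. Nauk *14* (1959), 2, 3–86.

[9] T. Lattimore, Cs. Szepesvári, and G. Weisz: Learning with good feature representations in bandits and in RL with a generative model. In: Proc. ICML 2020.

[10] N. Littlestone: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning *2* (1988), 285–318.

[11] D. Maran, A. M. Metelli, M. Papini, and M. Restelli: Projection by convolution: optimal sample complexity for reinforcement learning in continuous-space MDPs. In: Proc. COLT 2024. arXiv:2405.06363

[12] N. Nisan and A. Wigderson: Hardness vs randomness. J. Comput. System Sci. *49* (1994), 149–167.

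[13] N. Saldi, S. Yüksel, and T. Linder: On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces. Math. Oper. Res. *42* (2017), 945–978.

[14] Ó. Vega-Amaya and J. López-Borbón: A perturbation approach to approximate value iteration for average cost Markov decision processes with Borel spaces and bounded costs. Kybernetika *55* (2019), 81–113.

[15] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, and Cs. Szepesvári: On query-efficient planning in MDPs under linear realizability of the optimal state-value function. In: Proc. COLT 2021. arXiv:2102.02049

[16] G. Weisz, P. Amortila, and Cs. Szepesvári: Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In: Proc. ALT 2021. arXiv:2010.01374

[17] A. Zanette: Exponential lower bounds for batch reinforcement learning: batch RL can be exponentially harder than online RL. In: Proc. ICML 2021. arXiv:2012.08005
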